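# The Hidden Equipartition in Mutual Information Regularized Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual Information Regularized Assignment (MIRA) replaces the equipartition constraint of earlier pseudo-labeling methods by a penalty, so its clusters may in principle have any sizes. We ask which sizes survive when the model is trained on its own labels. In the large-batch limit, the answer is governed by an exponent $\kappa$ that equals $6$ for the published hyperparameters. For any data, augmentations and calibrated network, two clusters with size ratio $R$ can be confused at a relative rate of at most $R^{-\kappa}$, and this bound is attained. For separated classes with rare mismatched views, we find the sharp threshold at which training abandons the true classes. For data with a positive density and weak Gaussian augmentations, the constraint returns in full: stationary labels that are as consistent as a smooth partition have asymptotically equal cluster sizes.

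## 1 Introduction

Clustering-based self-supervised learning alternates between assigning pseudo-labels and predicting them from other views of the same image. To prevent collapse, SeLa [2] and SwAV [4] require all clusters to have the same size. Such a requirement can harm learning when the true classes are imbalanced [3].

Lee, Choi, Kim and Chung [10] proposed MIRA to remove it. Their labels balance closeness to the model's prediction against mutual information with the data. They solve this assignment problem for a fixed prediction, and its solution can have arbitrary cluster sizes.

During training, however, the prediction is fitted to earlier labels. MIRA favors small clusters, augmentations carry some of their probability into large clusters, and the next assignment amplifies it. This raises a question that a single assignment cannot answer: **how unequal can the clusters of a trained MIRA model be?**

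We answer it with three results, quoted here for the hyperparameters of [10].

- **A sixth-power law.** Clusters whose sizes differ by a factor $R$ are confused at a relative rate of at most $R^{-6}$. This needs no assumption on the data or the architecture, only calibration (Theorem 1).
- **A sharp threshold.** Suppose that a small fraction $\varepsilon$ of view pairs is mismatched. Classes with proportions $\pi_j$ are kept or lost according to whether $\varepsilon\pi_{\max}^6/\pi_{\min}^5$ is below or above $27/256$ (Theorem 2).
- **Exact equipartition.** For a positive data density and Gaussian augmentations of width $s\to0$, stationary labels with disagreement $O(s)$ have all $K$ cluster sizes tending to $1/K$. This holds for every $K$ and in every dimension (Theorem 3).

## 2 Related works

**Uniform priors.** The closest work is that of Assran et al. [3]. They relate SwAV, MSN and VICReg to variants of $K$-means and show experimentally that the resulting preference for equal clusters hurts on long-tailed data. Kittler et al. [9] study a self-labeling objective with a marginal entropy penalty. These works identify a preference in an objective. We determine how much imbalance the training can sustain, and we know of no earlier bound of this kind for MIRA.

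**Assignment and self-training.** The marginal computed by MIRA is the Augustin mean of order $1/(1-\beta)$. The analysis of Chu et al. [5] gives the iteration of [10] the linear rate $\beta$, but it concerns one assignment. Rusak et al. [11] find a stability threshold at equal student and teacher temperatures in a simple self-training model. The same boundary appears in Sec. 4.2.

**Interface motion.** Smoothing followed by sharpening is the mechanism of threshold dynamics [6] and of bistable population models. For two phases on a line, a bias is known to move the interface [12]. For three or more clusters, MIRA's sharpening map is not a gradient, so the multiphase energy method of [6] does not directly apply.

Our proof of Theorem 3 instead applies a scalar energy of the type in [1] to the smallest clusters and erodes them in one direction. The erosion is inspired by the use of inner parallel sets in the Heintze–Karcher inequality [7]. The convexity step in Theorem 1 is in the spirit of Kaplan's argument for superlinear equations [8].

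## 3 Method

We state MIRA for a population, which models the large-batch limit (Sec. 3.1), and then include the training step (Sec. 3.2).

### 3.1 Pseudo-labeling on a population

Let $(X,X')$ be an exchangeable pair of views, and let $Af(x)=\mathbb E[f(X')\mid X=x]$. A *labeling* is a measurable map $w$ from views to the simplex $\Delta_K$, $K\ge2$, whose *cluster sizes* $m_j=\mathbb E\,w_j(X)$ are positive.

MIRA has a weight $\beta\in(0,1)$ and temperatures $\tau_s,\tau_t$. If the student outputs $q$, the probability passed to the assignment is proportional to $q^{\tau_s/\tau_t}$. Define
$$
a=\frac{\beta}{1-\beta},\qquad \lambda=\frac{\tau_s}{(1-\beta)\tau_t},\qquad \kappa=\frac{a}{\lambda-1}.
$$
We assume $\lambda>1$ throughout, so that the assignment sharpens the prediction. Note that $\kappa+a=\kappa\lambda$, and that $\kappa>1$ exactly when $\tau_s<\tau_t$. The published values $\beta=2/3$, $\tau_s=0.1$, $\tau_t=0.225$ give
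$$
a=2,\qquad \lambda=4/3,\qquad \kappa=6 .
$$

In this notation, the optimality condition of [10, Proposition 1] reads
$$
w=\Phi^m(q),\quad m=\mathbb E\,w(X),\qquad\text{where}\quad
\Phi^n_j(q)=\frac{n_j^{-a}q_j^\lambda}{\sum_k n_k^{-a}q_k^\lambda}. \tag{1}
$$
Its solvability extends routinely from a batch to a population.

**Proposition 1.** *If $\mathbb E\,q_j(X)>0$ for all $j$, then (1) has exactly one solution $m\in(0,\infty)^K$.*

We call the resulting $w$ the *MIRA labels of $q$*.

### 3.2 Self-training with MIRA

For fixed labels, the swapped prediction loss $-\mathbb E\sum_jw_j(X')\log q_j(X)$ is minimized by $q=Aw$. One *round* of training maps $w$ to $Tw$, the MIRA labels of $Aw$. A labeling is *stationary* if $Tw=w$.

Theorem 1 needs less than an optimal student. Call $q$ *calibrated* if its MIRA labels satisfy $\mathbb E[w(X')\mid q(X)]=q(X)$. A calibrated network may use arbitrarily poor features. If $w$ is stationary, then $Aw$ is calibrated.

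The *confusion matrix* and *disagreement* of a labeling are
$$
C_{jk}=\mathbb E[w_j(X)w_k(X')]=C_{kj},\qquad \delta(w)=\sum_{j\ne k}C_{jk}.
$$

## 4 Results

We state the theorems in Sec. 4.1 and their consequences in Sec. 4.2. The proofs are in the Appendix.

### 4.1 Main results

**Arbitrary data.** Clusters of different sizes must be almost perfectly separated.

**Theorem 1.** *The MIRA labels of a calibrated network, and in particular all stationary labelings, satisfy*
$$
C_{jk}\le\Big(\frac{m_j}{m_k}\Big)^{\kappa}C_{kk}\qquad\text{for all }j,k. \tag{2}
$$
*If $\kappa>1$, then for all positive $m_1<m_2$ with $m_1+m_2=1$, some pair of views has a stationary labeling with these sizes and with equality at $(j,k)=(1,2)$.*

*More generally, if a network and its MIRA labels satisfy $|\mathbb E[w_j(X)q_k(X)]-C_{jk}|\le\eta C_{jk}$ for all $j,k$, then*
$$
\Big(1-\frac{\lambda+1}{\lambda-1}\eta\Big)C_{jk}\le(1+\eta)\Big(\frac{m_j}{m_k}\Big)^{\kappa}C_{kk}.
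$$

With $\kappa=6$, a tenfold difference in size requires $C_{jk}/C_{kk}\le10^{-6}$.

**Corollary 1.** *Let $\kappa>1$, and suppose that with probability $\varepsilon>0$ the two views are drawn independently from the law of $X$. Then every calibrated network has*
$$
m_{\max}/m_{\min}\le (K/\varepsilon)^{1/(\kappa-1)},\qquad m_{\max}\le\varepsilon^{-1/\kappa}K^{-1+1/\kappa}.
$$

**Separated classes.** Let the views be partitioned into classes $S_1,\dots,S_K$ with probabilities $\pi_j>0$. Suppose that
$$
Af=(1-\varepsilon)A_0f+\varepsilon\,\mathbb Ef(X),
$$
where $A_0$ is any reversible kernel that never changes the class. A labeling is *$\zeta$-correct* if, for every $k$, we have $w_k\ge1-\zeta$ on $S_k$ and $|m_k/\pi_k-1|\le\zeta$. Put
$$
\Lambda=\varepsilon\max_{j\ne k}\pi_j\Big(\frac{\pi_k}{\pi_j}\Big)^\kappa,\qquad
c_\lambda=\max_{z\ge0}(z-z^\lambda)=(\lambda-1)\lambda^{-\lambda/(\lambda-1)}.
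$$
The published hyperparameters give $c_\lambda=27/256$.

**Theorem 2.** *For every $\theta\in(0,1)$ there is $\zeta>0$, depending only on $\theta,\lambda,a$, such that the following hold for all $K$, all $\pi$ and all $0<\varepsilon\le\zeta$.*

*(a) If $\Lambda\le(1-\theta)c_\lambda$, training from the true labels stays $\frac{\varepsilon}{\lambda-1}$-correct and converges geometrically to a stationary labeling.*

*(b) If $\Lambda\ge(1+\theta)c_\lambda$ and $w,Tw,\dots,T^Nw$ are all $\zeta$-correct, then*
$$
N\le\Big\lceil\frac{2e}{\theta c_\lambda}\Big\rceil+\log_\lambda\max\Big\{1,\ \kappa\log\frac{\pi_{\max}}{\pi_{\min}}\Big\}.
$$

**Connected data.** These results suggest that weaker augmentations permit more imbalance. This fails when the data have no gaps.

Let $Z$ have a continuous positive density $\rho$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let
$$
X=Z+s\xi/\sqrt2,\qquad X'=Z+s\xi'/\sqrt2,
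$$
where $\xi,\xi'$ are independent standard Gaussian vectors. Every fixed partition with smooth boundaries has disagreement $O(s)$. We ask the same of the labels, with no other regularity or stability assumption.

**Theorem 3.** *Fix $d,K,\rho,\lambda,a$ and $M>0$.*

*(a) For every $\theta>0$ there are $c,s_0>0$ with the following property. If $s<s_0$ and a labeling satisfies $\delta(w)\le Ms$, $m_{\min}\ge\theta$ and $m_{\max}-m_{\min}\ge\theta$, then*
$$
\mathbb E\,\|Tw(X)-w(X)\|_1\ge cs .
$$

*(b) If $\kappa>1$, the cluster sizes of any stationary labelings with $\delta(w)\le Ms$ tend to $(1/K,\dots,1/K)$ as $s\to0$.*

The change in (a) has the same order as moving a boundary by one noise width per round. Sec. A.5 gives balanced stationary labelings with disagreement $O(s)$, so the imbalance assumption in (a) is needed.

### 4.2 Analysis

**Long-tailed classes.** Let $\kappa>1$ and $\pi_j\propto j^{-\alpha}$ with $0\le\alpha<1$. Then $\Lambda\asymp\varepsilon K^{\alpha\kappa-1}$. For fixed small $\varepsilon$ and large $K$, the true classes are therefore kept if $\alpha<1/\kappa$ and lost if $\alpha>1/\kappa$. For the published method the critical exponent is $1/6$. For two classes in proportion $90:10$, the equation $\Lambda=27/256$ gives $\varepsilon\approx2\times10^{-6}$.

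**Temperatures and collapse.** If $\tau_s\ge\tau_t$, then $\kappa\le1$ and $\Lambda\le\varepsilon$. For small $\varepsilon$, separated classes of any proportions are then kept.

On the other hand, (1) shows that $T$ sends a constant labeling $m$ to the constant labeling proportional to $m^{\tau_s/\tau_t}$. Constant labelings thus move away from single-cluster collapse exactly when $\tau_s<\tau_t$. The condition that repels this collapse is also the one that excludes very imbalanced classes.

**Comparison to SwAV and SeLa.** These methods impose equal sizes at every assignment. MIRA does allow imbalance across gaps in the data, by the amount given in Theorem 2. In the setting of Theorem 3(b), it ends up satisfying their constraint. Changing the temperatures does not remove this pressure, since Theorem 3(a) holds for all $a>0$ and $\lambda>1$.

## 5 Discussion

**Conclusion.** A single MIRA assignment allows any cluster sizes, but training restricts them strongly. For the published hyperparameters, the restriction is a sixth-power law in general and becomes exact equipartition on connected data with weak augmentations.

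**Limitations.** All results concern the population assignment. The experiments of [10] use batch sizes comparable to $K$, where sampling effects may matter. Theorems 2 and 3 assume an optimal student in each round. Theorem 3 gives no rate, is not uniform in $\rho$, $d$ or $K$, and does not assert that training converges. We do not know whether its hypothesis $\delta=O(s)$ can be weakened to $\delta\to0$.

## A Appendix

### A.1 Proof of Proposition 1

Equation (1) says that $y=\log m$ is a critical point of the strictly convex function
$$
\Psi(y)=\frac1a\,\mathbb E\log\sum_jq_j^\lambda e^{-ay_j}+\sum_je^{y_j}.
$$
Jensen's inequality with weights $q_j$ gives $\Psi(y)\ge\sum_j(e^{y_j}-y_j\mathbb Eq_j)-\kappa^{-1}\log K$. Thus $\Psi$ is coercive and has exactly one critical point. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Put $R=m_k/m_j$. Where $q_k>0$, let $z=R^\kappa q_j/q_k$. By (1), the identity $\kappa+a=\kappa\lambda$, and convexity,
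$$
R^\kappa w_j/w_k=z^\lambda\ge\lambda z-(\lambda-1).
$$
Multiplying by $w_kq_k$ gives
$$
R^\kappa(\lambda w_kq_j-w_jq_k)\le(\lambda-1)w_kq_k .
$$
Where $q_k=0$, both sides vanish. Taking expectations and using $C_{kj}=C_{jk}$, we get
$$
R^\kappa\big(\lambda(1-\eta)-(1+\eta)\big)C_{jk}\le(\lambda-1)(1+\eta)C_{kk}.
$$
This is the general bound. Since $w(X)$ is a function of $q(X)$, calibration gives $\mathbb E[w_j(X)q_k(X)]=C_{jk}$. Taking $\eta=0$ proves (2).

For equality, take two points $x_0,x_1$ and let $X'=X$. Set
$$
w(x_0)=(1,0),\qquad w(x_1)\propto(m_1^\kappa,m_2^\kappa),\qquad \Pr(X=x_1)=m_2/w_2(x_1).
$$
This probability is below $1$ because $\kappa>1$ and $m_1<m_2$. The cluster sizes are $m_1,m_2$. Since $\kappa\lambda-a=\kappa$, we have $\Phi^m(w)=w$, so $w$ is stationary. Finally, $C_{12}/C_{22}=(m_1/m_2)^\kappa$.

For the corollary, insert $C_{jk}\ge\varepsilon m_jm_k$ and $C_{kk}\le m_k$ into (2). This gives $\varepsilon m_{\max}^\kappa\le m_{\min}^{\kappa-1}$. Both bounds follow from $m_{\min}\le1/K\le m_{\max}$. ∎

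### A.3 Proof of Theorem 2

Put $b=1/(\lambda-1)$, so that $1+b=\lambda b$. Constants in $O(\cdot)$ depend only on $\lambda$ and $a$.

**(a) An invariant set.** Let $\mathcal W$ consist of the labelings with $w_j\le b\varepsilon\pi_j$ outside $S_j$, for every $j$. It contains the true labeling. In $\mathcal W$, cluster $j$ gains at most $b\varepsilon\pi_j$ from other classes and loses at most $b\varepsilon\pi_j$ from its own. Hence every member of $\mathcal W$ is $b\varepsilon$-correct, and its sizes lie in the box
$$
\mathcal N=\{n:\ |n_j/\pi_j-1|\le b\varepsilon\text{ for all }j\}.
$$

Let $w\in\mathcal W$ and $q=Aw$. On $S_k$, for $j\ne k$,
$$
q_j\le(1-\varepsilon)b\varepsilon\pi_j+\varepsilon(1+b\varepsilon)\pi_j=\lambda b\varepsilon\pi_j,\qquad q_k\ge1-\lambda b\varepsilon. \tag{3}
$$
For $n\in\mathcal N$ and any $q$ satisfying (3), put $r_j=(n_k/n_j)^a(q_j/q_k)^\lambda$. Then
$$
\frac{\partial r_j}{\partial q_j}\le(1+O(\varepsilon))\,\lambda(\lambda b\Lambda)^{\lambda-1}
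=(1+O(\varepsilon))\Big(\frac{\Lambda}{c_\lambda}\Big)^{\lambda-1}\le\sigma, \tag{4}
$$
where $\sigma=(1-\theta/2)^{\lambda-1}<1$ and $\zeta$ is small enough. Since $r_j=(q_j/\lambda)\,\partial r_j/\partial q_j$, it follows that
$$
\Phi_j^n(q)=\frac{r_j}{1+\sum_{l\ne k}r_l}\le r_j\le\sigma b\varepsilon\pi_j. \tag{5}
$$
So $\Phi^n(Aw)\in\mathcal W$, and the continuous map $n\mapsto\mathbb E\,\Phi^n(Aw)$ sends $\mathcal N$ into itself. It has a fixed point by Brouwer's theorem. By Proposition 1, this point is the size vector of $Tw$. Therefore $T\mathcal W\subset\mathcal W$.

**Contraction.** The set $\mathcal W$ is complete in the metric
$$
\ell(w,\tilde w)=\max_j\sup_{x\notin S_j}\frac{|w_j(x)-\tilde w_j(x)|}{b\varepsilon\pi_j}.
$$
Write $\ell=\ell(w,\tilde w)$ and $\ell'=\ell(Tw,T\tilde w)$. The two sizes of cluster $j$ differ by at most $2b\varepsilon\pi_j\ell$ before the round and by at most $2b\varepsilon\pi_j\ell'$ after it. On $S_k$ this gives
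$$
|q_j-\tilde q_j|\le(1+\varepsilon)b\varepsilon\pi_j\ell\quad(j\ne k),\qquad |q_k-\tilde q_k|=O(\varepsilon)\ell .
$$
The conditions (3) and $n\in\mathcal N$ define a convex set. Apply the mean value theorem there, using (4) for the variable $q_j$ and the bound on $r_j$ in (5) for $q_k,n_j,n_k$. We obtain
$$
|r_j-\tilde r_j|\le b\varepsilon\pi_j\big(\sigma\ell+O(\varepsilon)(\ell+\ell')\big).
$$
By (5), $|(Tw)_j-(T\tilde w)_j|\le|r_j-\tilde r_j|+b\varepsilon\pi_j\sum_{l\ne k}|r_l-\tilde r_l|$. Hence $\ell'\le\sigma\ell+O(\varepsilon)(\ell+\ell')$. For small $\zeta$, the map $T$ is a contraction of $\mathcal W$, which proves (a).

**(b)** Let $(j,k)$ attain $\Lambda$, and put $h_t=(\pi_k/\pi_j)^\kappa\inf_{S_k}(T^tw)_j$. For $t<N$, the prediction $q=AT^tw$ satisfies, on $S_k$,
$$
q_j\ge(1-\zeta)\big(\inf_{S_k}(T^tw)_j+\varepsilon\pi_j\big),\qquad 0<q_k\le1 .
$$
The next labeling $w'$ is $\zeta$-correct and obeys $w'_j=w'_k(m'_k/m'_j)^a(q_j/q_k)^\lambda$. Consequently
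$$
h_{t+1}\ge\chi\,(h_t+\Lambda)^\lambda,\qquad \chi=(1-\zeta)^{1+a+\lambda}(1+\zeta)^{-a}.
$$
Choose $\zeta$ so that $\chi^b(1+\theta)\ge1+\theta/2$, and set $g_t=\chi^bh_t$. By the definition of $c_\lambda$,
$$
g_{t+1}\ge(g_t+\chi^b\Lambda)^\lambda\ge\max\{g_t+\theta c_\lambda/2,\ g_t^\lambda\}.
$$
Let $t_0=\lceil2e/(\theta c_\lambda)\rceil$. If $N\ge t_0$, then $g_{t_0}\ge e$, and so
$$
\lambda^{N-t_0}\le\log g_N\le\kappa\log(\pi_{\max}/\pi_{\min}).\qquad∎
$$

### A.4 Proof of Theorem 3

Unmarked integrals are over $\mathbb T^d$ with Lebesgue measure. The symbol $\lesssim$ hides constants independent of $s$ and of the length $L$ introduced below. For a set $J$ of clusters, write $w_J=\sum_{j\in J}w_j$, and similarly for other vectors.

Let $Hf(x)=\mathbb Ef(x+s\xi/\sqrt2)$ and $G=H^2$, so that $Gf(x)=\mathbb Ef(x+s\xi)$. Then $Af=H(\rho Hf)/H\rho$. Since $\rho$ is uniformly continuous and bounded below,
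$$
\sup_{0\le f\le1}\|Af-Gf\|_\infty\to0\qquad(s\to0). \tag{6}
$$
The law of $(X,X')$ lies between $\min\rho$ and $\max\rho$ times its law for uniform data.

The first lemma collects estimates of a kind standard in threshold dynamics [6].

**Lemma 1.** *If $\delta(w)\le Ms$, then $u=Gw$ satisfies*
$$
\|\nabla u_j\|_\infty\lesssim1/s,\qquad\int|\nabla u_j|\lesssim1,\qquad\int u_j(1-u_j)\lesssim s .
$$
*Moreover, every $0\le f\le1$ satisfies*
$$
Gf(x+sh)\le e^{|h|^2/2}\,Gf(x)^{1/2}\qquad(h\in\mathbb R^d). \tag{7}
$$

*Proof.* The hypothesis gives $\int w_j(1-u_j)\lesssim s$. The function $\omega(h)=\int|w_j(x+sh)-w_j(x)|\,dx$ is subadditive. Since $|t-t'|\le t(1-t')+t'(1-t)$ on $[0,1]^2$, we have $\mathbb E\,\omega(\xi)\lesssim s$. Thus $\int|u_j-w_j|\lesssim s$, which gives the third estimate.

The identity $s\nabla u_j(x)=\mathbb E[\xi\,(w_j(x+s\xi)-w_j(x))]$ gives the first. Together with $|h|e^{-|h|^2/2}\lesssim e^{-|h|^2/4}$, it also gives
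$$
s\int|\nabla u_j|\le\mathbb E[|\xi|\omega(\xi)]\lesssim\mathbb E\,\omega(\xi+\xi')\le2\,\mathbb E\,\omega(\xi)\lesssim s .
$$
Finally, (7) is the Cauchy–Schwarz inequality applied to $Gf(x+sh)=\mathbb E[f(x+s\xi)e^{h\cdot\xi-|h|^2/2}]$. ∎

Let $\phi(t)=t^\lambda/(t^\lambda+(1-t)^\lambda)$ be the sharpening map for two equal clusters. Define
$$
F(t)=\int_0^t\phi^{-1}(t')\,dt',\qquad \mathcal E(f)=\int\Big(F(f)-\tfrac12fGf\Big).
$$
The function $\phi^{-1}(t)-t$ is positive on $(0,\frac12)$ and odd about $\frac12$. Hence $F(t)\ge t^2/2$ and $F(1)=\frac12$. By convexity, $F(t)\le t/2$. Since $G$ is a contraction of $L^2$, every $0\le f\le1$ satisfies
$$
0\le\mathcal E(f)\le\tfrac12\int f(1-Gf). \tag{8}
$$

The next lemma is the main tool. Its right-hand side does not depend on the erosion length $L$.

**Lemma 2.** *Let $v:\mathbb T^d\to[0,1]$ be $C^1$, let $\mathbf e$ be a unit vector, and put $v_r(x)=\min_{0\le t\le r}v(x+ts\mathbf e)$. Then $|\partial_rv_r(x)|\le s|\nabla v|(x+rs\mathbf e)$ almost everywhere, and for every $L>0$,*
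$$
\int\!\!\int_0^L\big(\phi^{-1}(v)-Gv\big)(x+rs\mathbf e)\;|\partial_rv_r(x)|\,dr\,dx\le\tfrac12\int v(1-Gv).
$$

*Proof.* The running minimum $r\mapsto v_r(x)$ is nonincreasing and uniformly Lipschitz. Where its derivative exists and is nonzero, it equals $v(x+rs\mathbf e)$ and has the same derivative. This gives the first claim. Since $F$ is $C^1$ and $G$ is symmetric,
$$
\mathcal E(v)-\mathcal E(v_L)=\int\!\!\int_0^L\big(\phi^{-1}(v_r)-Gv_r\big)(x)\,|\partial_rv_r(x)|\,dr\,dx .
$$
We have $v_r\le v(\cdot+rs\mathbf e)$ everywhere, so $Gv_r(x)\le Gv(x+rs\mathbf e)$. The integrand is therefore at least the one in the statement. Now apply (8) to $v$ and $v_L$. ∎

**Proof of Theorem 3(a).** Suppose the claim fails. Then there is a sequence $s\to0$, with labelings satisfying the hypotheses, such that $\int\|Tw-w\|_1=o(s)$. We pass to subsequences freely.

We may assume that $m\to\bar m$, where $\bar m$ is positive and not constant. The sizes of $Tw$ have the same limit. Write $\Phi=\Phi^{\bar m}$ and $u=Gw$. By (6),
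$$
\|Tw-\Phi(u)\|_\infty\to0. \tag{9}
$$
Let $J$ be the set of indices at which $\bar m$ is smallest. Both $J$ and its complement are nonempty.

*Step 1: the advantage of a smallest cluster.* For $j\in J$ and $q\in\Delta_K$,
$$
\sum_{k\ne j}(\bar m_j/\bar m_k)^aq_k^\lambda\le(1-q_j)^\lambda .
$$
Thus the continuous function $D_j(q)=\phi^{-1}(\Phi_j(q))-q_j$ is nonnegative. Moreover,
$$
D_j(q)>0\quad\text{if }q_j>0\text{ and }q_k>0\text{ for some }k\notin J. \tag{10}
$$

Let $v^j=\Phi_j(u)$. The map $\Phi$ is $C^1$ on the simplex, with $\Phi_j(q)\lesssim q_j$ and $1-\Phi_j(q)\lesssim1-q_j$. So $v^j$ inherits the three estimates of Lemma 1. Also $\int|v^j-Gv^j|\lesssim s\int|\nabla v^j|\lesssim s$. Together these give $\int v^j(1-Gv^j)\lesssim s$.

By (9), uniformly on the torus,
$$
\phi^{-1}(v^j)-Gv^j\ge D_j(u)-G|(Tw)_j-w_j|-o(1).
$$
We have $s\|\nabla v^j\|_\infty\lesssim1$ and $\int s|\nabla v^j|\lesssim s$. Hence the last two terms, multiplied by $s|\nabla v^j|$, have integral $o(s)$.

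For a coordinate direction $\mathbf e$, define
$$
B_L(x)=\sum_{j\in J}\int_0^LD_j\big(u(x+rs\mathbf e)\big)\,|\partial_rv^j_r(x)|\,dr\ \ge0 .
$$
Lemma 2 now yields
$$
\int B_L\lesssim s+L\cdot o(s). \tag{11}
$$

*Step 2: choosing a line.* The mean $\int u_J=\int w_J$ stays away from $0$ and $1$, while $\int u_J(1-u_J)\lesssim s$. So the variance of $u_J$ is bounded below.

By the Efron–Stein inequality, this variance is at most the sum, over the coordinate directions, of the mean variance along the circles in that direction. Hence there are $c_1>0$ and a direction $\mathbf e$ such that $u_J$ has variance at least $c_1$ on a fraction at least $c_1$ of the circles parallel to $\mathbf e$.

By (11) and Lemma 1, if $I(s)\to\infty$ slowly enough, then
$$
\int\Big(\sum_ju_j(1-u_j)+\sum_{i=1}^{I(s)}2^{-i}B_{4^i}\Big)\lesssim s .
$$
By Markov's inequality, the same bound holds with a larger constant on one of the circles just found. Parametrize this circle by $x(t)=x_0+ts\mathbf e$, and put $\gamma^s(t)=u(x(t))$. These paths have period $1/s$ and are uniformly Lipschitz. They satisfy
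$$
\int_0^{1/s}\sum_j\gamma^s_j(1-\gamma^s_j)\,dt\lesssim1,\qquad
\int_0^{1/s}B_L(x(t))\,dt\lesssim\sqrt L . \tag{12}
$$
The second bound holds for each fixed $L=4^i$ once $s$ is small.

*Step 3: isolating an interface.* Say that $t$ has label $j$ if $\gamma_j^s(t)>3/4$, and call $t$ *mixed* if it has no label. At a mixed point, the first integrand in (12) is at least $1/4$. By the Lipschitz bound, a $1$-separated set of mixed points on the circle has bounded cardinality. So a bounded number of arcs of length $2$ cover all mixed points.

Pass to a subsequence and merge arcs whose distance stays bounded. The mixed points then lie in boundedly many blocks of bounded length, separated by gaps whose lengths tend to infinity. By continuity, each gap has a single label.

If all these labels were in $J$, the first bound in (12) would force the mean of $u_J$ on the circle to tend to $1$. If none were in $J$, the mean would tend to $0$. Both cases contradict the variance bound. Going around the circle, we therefore find a block with a label $j\in J$ on its left and a label $k\notin J$ on its right.

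Place $t=0$ in this block. By the Arzelà–Ascoli theorem, we may assume that $j,k$ are fixed and that $\gamma^s\to\gamma$ locally uniformly on $\mathbb R$. For some $t_0>0$,
$$
\gamma_j\ge3/4\ \text{ on }(-\infty,-t_0],\qquad\gamma_k\ge3/4\ \text{ on }[t_0,\infty).
$$
Inequality (7) shows that $\gamma_j>0$ everywhere. Fatou's lemma and (12) show that $\int_{t_0}^\infty\gamma_j\,dt<\infty$.

*Step 4: the contradiction.* Put $V=\Phi_j(\gamma)$. By Step 3, $y=\inf_{t\le t_0}V(t)$ is positive, and $V(t_1)<y/4$ for some $t_1>t_0$. By (10) and compactness, $D_j(\gamma)\ge2c_2>0$ on $[t_0,t_1]$.

Fix $L=4^i>t_1-t_0$, let $s$ be small, and take any $t\in[t_1-L,t_0]$. The running minimum of $\Phi_j(\gamma^s)$ started at $t$ is at least $3y/4$ when it reaches $t_0$. It is at most $y/4$ when it reaches $t_1$. Between these two points, $D_j(\gamma^s)\ge c_2$. Therefore $B_L(x(t))\ge c_2y/2$.

Integrating over $t$ and using (12), we get
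$$
\big(L-(t_1-t_0)\big)\,c_2y/2\lesssim\sqrt L .
$$
The numbers $t_0,t_1,c_2,y$ do not depend on $L$, so this fails for large $L$. ∎

**Proof of Theorem 3(b).** Take a subsequence with $m\to\bar m$. By (a), it suffices to show that $J=\{j:\bar m_j=0\}$ is empty. Suppose it is not, and put $q=Aw$ and $u=Gw$. By Theorem 1 and $\kappa>1$,
$$
\mathbb E[w_J(1-q_J)]=\sum_{j\in J,\,k\notin J}C_{jk}\lesssim m_J^\kappa=o(m_J).
$$
So for small $s$ there is a point where $q_J\ge3/4$. By (6), $u_J\ge1/2$ there.

Fix $L_0$ with $\Pr(|\xi|\le L_0-1)\ge3/4$, and let $x$ be any point with $u_J(x)\ge1/2$. By (7) and (6), $q_J\ge e^{-L_0^2}/8$ on the ball of radius $L_0s$ around $x$. On that ball, (1) gives
$$
1-w_J\lesssim m_J^a\,q_J^{-\lambda}\to0 ,
$$
uniformly in the choice of $x$. Hence, for small $s$, we have $u_J\ge1/2$ on the whole ball of radius $s$ around $x$. Repeating this step gives $u_J\ge1/2$ on the torus. Then $m_J\ge\frac12\min\rho$, which contradicts $m_J\to0$. ∎

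### A.5 Stationary labelings with disagreement $O(s)$

Let $\rho\equiv1$ and $K=2$. Let $f_0$ be the indicator of $\{0<x_1<\frac12\}$, and put $f_{t+1}=\phi(Gf_t)$. Each $f_t-\frac12$ is odd in $x_1$ almost everywhere. So both sizes equal $\frac12$, and $(f_t,1-f_t)$ is a trajectory of $T$.

On odd functions of $x_1$, the operator $G$ acts as the Dirichlet heat semigroup of $(0,\frac12)$, which preserves order. Thus on $(0,\frac12)$ the sequence $f_t$ decreases to a limit $f\ge\frac12$, and $(f,1-f)$ is stationary.

The function $f_{t+1}$ minimizes $v\mapsto\int(F(v)-vGf_t)$. Since $G$ is positive semidefinite, $\mathcal E(f_{t+1})\le\mathcal E(f_t)$. Hence $\mathcal E(f)\le\mathcal E(f_0)\lesssim s$. As $F(t)-t^2/2\gtrsim\min(t,1-t)^2$, we get $\|f-f_0\|_2^2\lesssim s$.

Put $g=|Gf-f_0|\le G|f-f_0|+|Gf_0-f_0|$. Since $\|Gf_0-f_0\|_1\lesssim s$, we have $\|g\|_2^2\lesssim s$. Also $|f-f_0|=\phi(g)\le g/2+O(g^2)$, because $\phi'(0)=0$. Integrating gives
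$$
\|f-f_0\|_1\le\tfrac12\|f-f_0\|_1+O(s).
$$
So $\|f-f_0\|_1=O(s)$, and the stationary labeling $(f,1-f)$ has disagreement $O(s)$. ∎
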